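\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\swapnumbers
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\def\mC{\mathcal{C}}
\def\mE{\mathcal{E}}
\def\mF{\mathcal{F}}
\def\mM{\mathcal{M}}
\def\mN{\mathcal{N}}
\def\mP{\mathcal{P}}
\def\mS{\mathcal{S}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\umu{\underline{\mu}}
\def\im{\operatorname{Im}}

\title{Pairwise non-exchangeability of copulas\\ in large systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} A bivariate copula can differ from its transpose by $\frac13$, and by $\frac4{27}$ if it arises from Marshall's shock model. We ask how much asymmetry can be carried by all pairs among $n$ continuous random variables at once. With no assumption on their dependence, we prove that for any given $0<x<y<1$ the copula $C$ of some pair satisfies
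$$|C(x,y)-C(y,x)|\le \frac{2\pi\sqrt{x(y-x)(1-y)}}{\log n}.$$
The order $1/\log n$ is exact, and it is attained by a shock model all of whose bivariate copulas are Marshall copulas. When the variables are ordered and all the differences are required to have the same sign, we also find the asymptotically sharp constant. For the uniform measure $\mu_\infty$ we show that the answer is $1/\log n$, up to a power of $\log\log n$, for two classes: extreme-value copulas, and models built from maxima and minima of any number of independent shocks. For arbitrary copulas we obtain the uniform bound $(\log n)^{-2/3+o(1)}$, which we do not know to be sharp.

\section{Introduction}

By Sklar's theorem, the dependence among continuous random variables is encoded in their copula. In reliability and risk management this copula is often derived from a shock model, in which every component of a system responds to the first or the last of the independent shocks that hit it. Two components lead to Marshall copulas \cite{MaOl,M}, maxmin copulas \cite{OR} and reflected maxmin (RMM) copulas \cite{KO}. In a larger system every group of components may have a shock of its own \cite{MSS}.

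Two identically distributed continuous variables are exchangeable exactly when their copula is symmetric. Klement and Mesiar \cite{KM} and Nelsen \cite{N} found the sharp bound $\frac13$ for $\mu_\infty(C)=\max|C(x,y)-C(y,x)|$. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} computed the pointwise supremum of this difference, the \emph{maximal asymmetry function}, for quadrant dependent copulas and for the three shock families. They obtained the bound $\frac4{27}$ for Marshall and maxmin copulas and $3-2\sqrt2$ for RMM copulas. Their purpose was to decide whether a model can account for the asymmetry seen in data. They later related asymmetry to concordance \cite{KKMO2} and to radial asymmetry \cite{KKMO3}. In dimension $n$, Harder and Stadtm\"uller \cite{HS} showed that permuting the arguments can change a copula by as much as $\frac{n-1}{n+1}$.

A portfolio or a technical system has many components, and its asymmetry is usually examined pair by pair. The pairs cannot be modelled separately, because their copulas must be margins of one joint law. \emph{How asymmetric can all the pairs be at the same time?} Three variables can still have $\mu_\infty=\frac13$ for every pair. For very many variables the answer tends to zero. Indeed, Ramsey's theorem and compactness produce a limit sequence whose law is invariant under passing to subsequences, and such a sequence is exchangeable by Ryll-Nardzewski's form of de Finetti's theorem \cite{RN}. Related phenomena are studied in \cite{TW,KrMa}. Our problem is to find the rate.

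The closest quantitative results that we know concern one special pattern of signs. Let $C_{jk}$ be the copula of the variables with indices $j$ and $k$. If $C_{jk}(x,y)-C_{jk}(y,x)\ge\varepsilon$ for all $j<k$, then $\varepsilon=O(1/\log n)$, by the estimate of Kwapie\'n and Pe\l czy\'nski for the triangular projection \cite{KP}; see \cite{B,SY} for sharp forms of that estimate. In general the signs form an arbitrary tournament, and passing to a transitive subtournament gives only $O(1/\log\log n)$.

Our main result, Theorem \ref{main}, is that the maximal asymmetry function of $n$ variables has exact order $1/\log n$, whatever the signs. Marshall copulas already attain this order. The proof rests on a dimension-free inequality for Gram matrices. That inequality also shows that the transitive tournament has the least Schur multiplier norm among all tournaments, up to an additive constant. For the special pattern of signs above, Theorem \ref{ordered} gives the asymptotically sharp constant, which is $1/\pi$ times the volume of an ideal hyperbolic tetrahedron.

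It is harder to find one pair that is nearly symmetric at all points. Theorem \ref{uniform} does this, with the optimal rate up to a power of $\log\log n$, for shock models and for extreme-value copulas. For arbitrary copulas we fall short of the exact rate: Theorem \ref{general} places it between $\log\log n/\log n$ and $(\log n)^{-2/3+o(1)}$.

Sections 2 and 3 contain the notation and the tools. Section 4 treats the maximal asymmetry function and Section 5 its ordered version. The measure $\mu_\infty$ is studied in Sections 6 and 7. Section 8 explains which arrangements of shocks produce large asymmetry. Three technical proofs are given in the Appendix.

\section{Preliminaries}

An \emph{$n$-copula} is the distribution function of a vector $(U_1,\dots,U_n)$ whose components are uniform on $(0,1)$. We write $C_{jk}$ for the copula of $(U_j,U_k)$, and
$$\Delta_{jk}(x,y)=C_{jk}(x,y)-C_{jk}(y,x),\qquad \mu_\infty(C_{jk})=\max_{x,y}|\Delta_{jk}(x,y)|.$$
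The function $\Delta_{jk}$ is $1$-Lipschitz in each variable. The value of $\mu_\infty$ does not change when both variables change sign \cite{DKSU}. As usual, $\Pi(x,y)=xy$ and $M(x,y)=\min\{x,y\}$.

Let $\mC$ be the family of all bivariate copulas. Let $\mP$ and $\mN$ consist of the positively and negatively quadrant dependent ones, that is, those with $C\ge\Pi$ and $C\le\Pi$, respectively. Let $\mM\subset\mP$ be the family of Marshall copulas. It contains the copula of $(\max\{X,Z\},\max\{Y,Z\})$ whenever $X,Y,Z$ are independent and continuous \cite{M}. For each of these families $\mF$, let $\mF_n$ be the set of $n$-copulas all of whose bivariate margins lie in $\mF$. Define
$$d^*_{\mF,n}(x,y)=\sup_{\mF_n}\ \min_{j\ne k}|\Delta_{jk}(x,y)|.$$
For $n=2$ this is the maximal asymmetry function of \cite{KM,KKMO}. It suffices to study it for $0<x<y<1$. For any set $\mathcal A$ of $n$-copulas we also put
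$$\umu(\mathcal A)=\sup_{\mathcal A}\ \min_{j\ne k}\mu_\infty(C_{jk}).$$

A \emph{shock model} consists of finitely many independent real random variables $Z_a$, together with sets $S_a$ whose union is $\{1,\dots,n\}$. We say that $Z_a$ hits the components in $S_a$. Each component $X_j$ is the maximum or the minimum of the shocks that hit it, or the negative of one of these. The choice may depend on $j$. We assume that each $X_j$ has a continuous distribution function, and denote the set of resulting $n$-copulas by $\mS_n$. The model is of \emph{max type} if all components are maxima.

The set $\mE_n$ of \emph{extreme-value copulas} consists of the functions
\begin{equation}\label{ev}
C(e^{-s_1},\dots,e^{-s_n})=\exp\Big(-\E\max_j s_jW_j\Big),
\end{equation}
where the $W_j$ are nonnegative random variables with mean $1$; see \cite{GS}.

Logarithms are natural unless a base is shown. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. Complex inner products are conjugate-linear in the first argument.

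\section{Imaginary parts of Gram matrices}

Asymmetry will be represented as the imaginary part of an inner product. All bounds of this section come from the following standard fact.

\begin{lemma}\label{schur}
If $H$ is a positive semidefinite Hermitian $n\times n$ matrix, then $\sum_{j,k}e^{H_{jk}}$ is real and at least $n^2$. If $R+\ii A$ is a Gram matrix, with $R$ and $A$ real, then $tR+\ii sA$ is positive semidefinite for real $|s|\le t$.
\end{lemma}

\begin{proof}
Expand the exponential. The constant term contributes $n^2$. Every entrywise power of $H$ is positive semidefinite by Schur's product theorem, so its entries have a nonnegative sum. For the second claim, write
$tR+\ii sA=\frac{t+s}2(R+\ii A)+\frac{t-s}2(R-\ii A)$.
\end{proof}

The next proof is a linear programming bound in the manner of Delsarte, Goethals and Seidel \cite{DGS}, and its test function is Logan's \cite{L}. Positivity of powers of inner products is used for a different Ramsey problem in \cite{Bal}.

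\begin{proposition}\label{gram}
Let $n\ge2$, and let $z_1,\dots,z_n$ be vectors in a complex Hilbert space with $\|z_j\|^2\le\rho$. Then
$$\min_{j\ne k}|\im\langle z_j,z_k\rangle|\le\frac{\pi\rho}{\log n}.$$
\end{proposition}

\begin{proof}
Let $R+\ii A$ be the Gram matrix. Denote the minimum by $\varepsilon$, assume $\varepsilon>0$, and put $t=\pi/\varepsilon$. By Lemma \ref{schur},
\begin{equation}\label{cos}
\sum_{j,k}e^{tR_{jk}}\cos(sA_{jk})\ge n^2\qquad(0\le s\le t).
\end{equation}
Integrate against the probability density $\frac\varepsilon2\sin(\varepsilon s)$ on $[0,t]$. We have
$$\int_0^t\frac\varepsilon2\sin(\varepsilon s)\cos(sa)\,ds=\frac{1+\cos(\pi a/\varepsilon)}{2(1-a^2/\varepsilon^2)},$$
with the value $0$ at $a=\pm\varepsilon$. This equals $1$ at $a=0$ and is nonpositive for $|a|\ge\varepsilon$. So only the diagonal terms can contribute positively, and $n^2\le ne^{t\rho}$. This is the assertion.
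\end{proof}

\begin{remark}
The Schur multiplier norm $\gamma_2(A)$ of a real matrix is the least $\gamma$ such that $A_{jk}=\langle u_j,v_k\rangle$ for real vectors with $\|u_j\|^2,\|v_k\|^2\le\gamma$. If $A$ is skew-symmetric, the vectors $z_j=(u_j+\ii v_j)/\sqrt2$ satisfy $\im\langle z_j,z_k\rangle=A_{jk}$ and $\|z_j\|^2\le\gamma$. Suppose that $A$ is a tournament matrix, so that also $A_{jk}=\pm1$ for $j\ne k$. Inequality (\ref{cos}) holds for every $t>0$, and $s=t=\pi/2$ gives
$$\gamma_2(A)\ge\frac2\pi\log n .$$
This is sharp up to an additive constant. The triangular $0$--$1$ matrix has norm at most $\frac1\pi\log n+O(1)$ (see \cite{B} and \cite[Lemma 4]{SY}), so the transitive tournament has norm at most $\frac2\pi\log n+O(1)$.
\end{remark}

Several inner products can be controlled at once, at a cost that is logarithmic in their number. The proof is in the Appendix.

\begin{lemma}\label{several}
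Let $n\ge4$. For $q=1,\dots,r$ let $z^q_1,\dots,z^q_n$ be vectors in a complex Hilbert space, and suppose that $\sum_q\|z_j^q\|^2\le\rho$ for every $j$. Then there are $j\ne k$ such that
$$\max_q|\im\langle z_j^q,z_k^q\rangle|\le K\,\frac{\rho\log(2r)}{\log n}.$$
\end{lemma}

\section{The maximal asymmetry function}

In this section and the next we fix $0<x<y<1$ and write $\Delta_{jk}$ for $\Delta_{jk}(x,y)$. Subtracting $C_{jk}(x,x)$ from both terms gives
\begin{equation}\label{flow}
\Delta_{jk}=P[U_j\le x<U_k\le y]-P[U_k\le x<U_j\le y].
\end{equation}

\begin{lemma}\label{upper}
Every $n$-copula with $n\ge2$ satisfies
$$\min_{j\ne k}|\Delta_{jk}|\le \frac{2\pi\sqrt{x(y-x)(1-y)}}{\log n}.$$
\end{lemma}

\begin{proof}
Let $w_j$ be the random vector $(\one_{\{U_j\le x\}},\one_{\{x<U_j\le y\}})$ minus its mean. By (\ref{flow}) we have $\E\det(w_j,w_k)=\Delta_{jk}$. The covariance matrix $\Sigma$ of $w_j$ does not depend on $j$, and its determinant is $D=x(y-x)(1-y)$.

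The matrix $T=D^{1/4}\Sigma^{-1/2}$ has determinant $1$. Identify $\mathbb R^2$ with $\mathbb C$ and regard $z_j=Tw_j$ as an element of complex $L^2$. Then $\|z_j\|^2=2\sqrt D$ and $\im\langle z_j,z_k\rangle=\E\det(Tw_j,Tw_k)=\Delta_{jk}$. Now apply Proposition \ref{gram}.
\end{proof}

\begin{example}\label{tree}
Let $n=2^L$ and $\kappa=\min\{\log(1/y),\log(y/x)\}$. A \emph{block} is a set $S=\{a+1,\dots,a+2^l\}\subset\{1,\dots,n\}$ with $1\le l\le L$ and $2^l\mid a$. Let $m_S=a+2^{l-1}$ be the last element of its left half.

We construct a model of max type. Each block $S$ has a shock that hits exactly its members. With probability $e^{-\kappa/L}$ this shock is uniform on $(-1,0)$, and otherwise it is uniform on $(m_S,m_S+1)$. Component $j$ lies in $L$ blocks. The product $G_j$ of the distribution functions of their shocks satisfies $e^{-\kappa}=G_j(0)\le G_j(j)\le1$. Hence
$$xe^\kappa\le y\le y/G_j(j)\le1 .$$
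We can therefore give component $j$ an idiosyncratic shock with a continuous distribution function equal to $xe^\kappa$ at $0$ and to $y/G_j(j)$ at $j$. Then
$$P[X_j\le0]=x,\qquad P[X_j\le j]=y.$$

Let $j<k$. Grouping the shocks that hit only $j$, only $k$, or both shows that $C_{jk}$ is a Marshall copula. Let $G$ be the product of the distribution functions of the shocks that hit both. Since
$$P[X_j\le u,\,X_k\le v]=\frac{P[X_j\le u]\,P[X_k\le v]}{G(\max\{u,v\})}\qquad(u,v\ge0),$$
we get $C_{jk}(x,y)=xy/G(k)$ and $C_{jk}(y,x)=xy/G(j)$. Among the blocks containing $j$ and $k$, only the smallest has them in different halves. So $G(j)=e^{-\kappa/L}G(k)$, and
$$|\Delta_{jk}|\ge xy\,(e^{\kappa/L}-1)\ge xy\kappa/L.$$
\end{example}

We can now state our main result.

\begin{theorem}\label{main}
Let $0<x<y<1$ and $\kappa=\min\{\log(1/y),\log(y/x)\}$. For all $n\ge2$,
$$\frac{xy\kappa}{\lceil\log_2n\rceil}\le d^*_{\mM,n}(x,y)\le d^*_{\mP,n}(x,y)\le d^*_{\mC,n}(x,y)\le\frac{2\pi\sqrt{x(y-x)(1-y)}}{\log n}.$$
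Moreover, the sequence $d^*_{\mC,n}(x,y)\log n$ converges to its supremum, which is positive and finite.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{upper}. For the lower bound keep $n$ components of Example \ref{tree} with $L=\lceil\log_2n\rceil$.

Write $e_n=d^*_{\mC,n}(x,y)$. This sequence is nonincreasing. Let $(V_j)_{j\le n}$ and $(W_k)_{k\le m}$ have uniform components and least asymmetries $\varepsilon_1,\varepsilon_2>0$ at $(x,y)$. Let $W^1,\dots,W^n$ be independent copies of $W$. Toss an independent coin whose probability of heads is $\lambda=\varepsilon_2/(\varepsilon_1+\varepsilon_2)$. Put $U_{(j,k)}=V_j$ on heads and $U_{(j,k)}=W^j_k$ on tails.

Two of these $nm$ variables with different $j$ have copula $\lambda C+(1-\lambda)\Pi$, where $C$ is a margin of $V$. Two with the same $j$ have copula $\lambda M+(1-\lambda)C'$, where $C'$ is a margin of $W$. In both cases the asymmetry is at least $\varepsilon_1\varepsilon_2/(\varepsilon_1+\varepsilon_2)$. Therefore $1/e_{nm}\le1/e_n+1/e_m$.

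If $n^{r-1}<N\le n^r$, it follows that $e_N\log N\ge\frac{r-1}r\,e_n\log n$. Thus $\liminf_N e_N\log N\ge e_n\log n$ for every $n$.
\end{proof}

For variables with finitely many values the method controls the entire joint law of a pair. The marginal laws need not be equal.

\begin{corollary}
Among any $n\ge4$ random variables with values in a set of $m\ge2$ elements there are two, $X_j$ and $X_k$, such that for all values $a,b$,
$$\big|P[X_j=a,X_k=b]-P[X_j=b,X_k=a]\big|\le K\,\frac{m\log m}{\log n}.$$
For each fixed $m\ge3$ the order $1/\log n$ is optimal.
\end{corollary}

\begin{proof}
Apply Lemma \ref{several} to the vectors $\one_{\{X_j=a\}}+\ii\one_{\{X_j=b\}}$, one for each unordered pair of distinct values. Here $\rho=m-1$ and $r=\binom m2$. For optimality, take the copula of Example \ref{tree}, record which of $(0,x]$, $(x,y]$, $(y,1)$ contains $U_j$, and use (\ref{flow}).
\end{proof}

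\begin{remark}
Negative dependence behaves differently: $d^*_{\mN,n}(x,y)\le\frac1{n-1}$. To see this, let $f=\one_{(0,x]}+\one_{(0,y]}$. The covariance of $f(U_j)$ and $f(U_k)$ is the sum of the four nonpositive numbers $C_{jk}(u,v)-uv$ with $u,v\in\{x,y\}$. It is therefore at most $-|\Delta_{jk}|$, and
$$0\le\operatorname{Var}\sum_jf(U_j)\le n-n(n-1)\min_{j\ne k}|\Delta_{jk}|.$$
RMM copulas belong to $\mN$ and can be more asymmetric than any Marshall copula \cite{KKMO}. In large systems the comparison at a fixed point is reversed.
\end{remark}

\section{Ordered systems}

When the index is time, it is natural to require that all pairs be asymmetric in the same direction. Put
$$d^+_n(x,y)=\sup_{\mC_n}\ \min_{j<k}\Delta_{jk}(x,y),$$
and define
$$\ell(a)=-\int_0^a\log(2\sin\pi u)\,du,\qquad V(x,y)=\ell(x)+\ell(y-x)+\ell(1-y).$$
Note that $\ell(1-y)=-\ell(y)$. The number $\pi V(x,y)$ is the volume of the ideal hyperbolic tetrahedron with dihedral angles $\pi x$, $\pi(y-x)$ and $\pi(1-y)$; see \cite{Mi}.

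The inequality in the next lemma comes from the theorem of Stein and Weiss on conjugate functions of indicators \cite{SW,La}. The Appendix gives a direct proof of the form we need.

\begin{lemma}\label{arcs}
Let $A,B\subset\mathbb R/\mathbb Z$ be disjoint finite unions of arcs, of total lengths $a$ and $b$. Then
$$\int_A\int_B\pi\cot\pi(v-u)\,dv\,du\le\ell(a)+\ell(b)-\ell(a+b).$$
Equality holds for $A=(0,a)$ and $B=(a,a+b)$. The right-hand side is concave on the triangle $a,b\ge0$, $a+b\le1$.
\end{lemma}

\begin{example}\label{rotation}
Fix $R>1$. Let $\Theta$ be uniform on $(0,1)$, and let $T$ be independent of $\Theta$, with density proportional to $1/t$ on $[1/(Rn),R]$. The sequence $U_j=\Theta+jT \pmod 1$ is stationary and has uniform components.

Let $A=(0,x)$ and $B=(x,y)$. Let $q(t)$ be the length of $A\cap(B-t)$ in $\mathbb R/\mathbb Z$, and put $\chi(t)=q(t)-q(-t)$. By (\ref{flow}),
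$$\Delta_{j,j+d}=\E\chi(dT)=\frac1{\log(R^2n)}\int_{d/(Rn)}^{dR}\frac{\chi(t)}t\,dt .$$
The function $\chi$ is odd, $1$-periodic and $2$-Lipschitz. The partial fraction expansion of the cotangent and the equality case of Lemma \ref{arcs} give
$$\int_0^\infty\frac{\chi(t)}t\,dt=\int_{-1/2}^{1/2}q(t)\,\pi\cot\pi t\,dt=V(x,y).$$
Let $1\le d<n$. The integral over $(0,d/(Rn))$ has modulus at most $2/R$, since $|\chi(t)|\le2t$. So does the integral over $(dR,\infty)$, by integration by parts, since $\chi$ has a primitive bounded by $1$. Hence
$$\Delta_{jk}\ge\frac{V(x,y)-4/R}{\log n+2\log R}\qquad(1\le j<k\le n).$$
\end{example}

\begin{theorem}\label{ordered}
For $0<x<y<1$ we have
$$\lim_{n\to\infty}d^+_n(x,y)\log n=V(x,y).$$
The limit is the same if only segments of stationary sequences are allowed.
\end{theorem}

\begin{proof}
For the lower bound let first $n\to\infty$ and then $R\to\infty$ in Example \ref{rotation}.

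For the upper bound suppose that $\Delta_{jk}\ge\varepsilon>0$ for all $j<k$. Concatenate $m$ independent copies of $(U_1,\dots,U_n)$ into a sequence of length $N=mn$. Assign the arc $(\frac{j-1}N,\frac jN)$ to its $j$-th term. Let $A$ be the union of the arcs with $U_j\le x$, and $B$ the union of those with $x<U_j\le y$. Their expected lengths are $x$ and $y-x$.

Take expectations in Lemma \ref{arcs} and apply Jensen's inequality. The cotangent is odd, and pairs from different copies have no asymmetry. So (\ref{flow}) gives
$$\frac1n\sum_{1\le j<k\le n}\Delta_{jk}\int_0^1\!\!\int_0^1\frac\pi N\cot\frac{\pi(k-j+v-u)}N\,dv\,du\le V(x,y).$$
As $m\to\infty$ the double integral tends to $\int_0^1\int_0^1(k-j+v-u)^{-1}dv\,du$. By convexity this is at least $1/(k-j)$. Therefore
$$V(x,y)\ge\varepsilon\sum_{d=1}^{n-1}\frac{n-d}{nd}\ge\varepsilon(\log n-1),$$
which completes the proof.
\end{proof}

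\begin{remark}
The ordering does affect the constant. By concavity and symmetry, the maximum of $V$ is $V(\frac13,\frac23)\approx0.323$. The three variables $\Theta+\frac j3\pmod 1$ have $|\Delta_{jk}(\frac13,\frac23)|=\frac13$ for all $j\ne k$. So at this point the limit in Theorem \ref{main} is at least $\frac13\log3\approx0.366$.
\end{remark}

\section{Shock models and extreme-value copulas}

We now look for a pair that is nearly symmetric at every point. Both classes in the title of this section can be described by a measure $\nu$ and by sets $E_j(s)$, increasing in $s\ge0$, such that
\begin{equation}\label{exponent}
\nu(E_j(s))=s,\qquad C_{jk}(e^{-s},e^{-t})=\exp\big(-s-t+\nu(E_j(s)\cap E_k(t))\big).
\end{equation}
For shock models we need this only in the max-type case. Let $F_a$ be the distribution function of $Z_a$. Let $\nu_a$ be a measure on $\mathbb R$ with $\nu_a((\tau,\infty))=-\log F_a(\tau)$ whenever $F_a(\tau)>0$, and let $\nu$ be the disjoint sum of the $\nu_a$. For $s>0$ choose $\tau_j(s)$ with $P[X_j\le\tau_j(s)]=e^{-s}$, and put
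$$E_j(s)=\{(a,\tau):\ j\in S_a,\ \tau>\tau_j(s)\},\qquad E_j(0)=\emptyset.$$
Independence of the shocks gives $C_{jk}(e^{-s},e^{-t})=\exp(-\nu(E_j(s)\cup E_k(t)))$, and (\ref{exponent}) follows. For the copula (\ref{ev}), let $\nu$ be the product of the underlying probability and Lebesgue measure, and put $E_j(s)=\{(\omega,u):0<u<sW_j(\omega)\}$.

Define
$$\Gamma_{jk}(s,t)=\nu(E_j(s)\cap E_k(t))-\nu(E_j(t)\cap E_k(s)).$$
This function is $1$-Lipschitz in each variable, and it vanishes on the axes and on the diagonal. Since copulas are bounded by $M$, the mean value theorem gives
\begin{equation}\label{transfer}
|\Delta_{jk}(e^{-s},e^{-t})|\le e^{-\max\{s,t\}}\min\{1,|\Gamma_{jk}(s,t)|\}.
\end{equation}
For $I=(s,s']$ write $E_j(I)=E_j(s')\setminus E_j(s)$. The $\Gamma_{jk}$-volume of a rectangle $I\times J$ is
$$\beta_{jk}(I,J)=\nu(E_j(I)\cap E_k(J))-\nu(E_j(J)\cap E_k(I)).$$

\begin{lemma}\label{rectangles}
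Assume (\ref{exponent}) and $n\ge4$. Given $r$ rectangles $I\times J$ with $\sum\sqrt{|I||J|}\le\rho$, there are $j\ne k$ such that $|\beta_{jk}(I,J)|\le K\rho\log(2r)/\log n$ for all of them.
\end{lemma}

\begin{proof}
For each rectangle take $z_j=\lambda\one_{E_j(I)}+\ii\lambda^{-1}\one_{E_j(J)}$ in $L^2(\nu)$, where $\lambda=(|J|/|I|)^{1/4}$. Then $\|z_j\|^2=2\sqrt{|I||J|}$ and $\im\langle z_j,z_k\rangle=\beta_{jk}(I,J)$. Apply Lemma \ref{several}.
\end{proof}

\begin{example}\label{maxlinear}
Let $n=2^L$ and use the blocks of Example \ref{tree}. Put $w_{jS}=1/L$ if $j$ is in the left half of $S$, $w_{jS}=1/(2L)$ if it is in the right half, and $w_{jS}=0$ if $j\notin S$. Add the singletons $S=\{j\}$, with nonnegative weights chosen so that $\sum_Sw_{jS}=1$. For independent unit Fr\'echet variables $Z_S$, the components $X_j=\max_Sw_{jS}Z_S$ have an extreme-value copula, and
$$\Gamma_{jk}(s,t)=\sum_S\big(\min\{sw_{jS},tw_{kS}\}-\min\{tw_{jS},sw_{kS}\}\big).$$
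For $j<k$ only the smallest block containing both indices contributes, so $\Gamma_{jk}(1,2)=1/(2L)$. Since $C_{jk}\ge\Pi$, we obtain $\mu_\infty(C_{jk})\ge e^{-3}/(2L)$.
\end{example}

\begin{theorem}\label{uniform}
Let $n\ge16$, and let $\mathcal A$ be either $\mS_n$ or $\mE_n$. Then
$$\frac c{\log n}\le\umu(\mathcal A)\le K\,\frac{(\log\log n)^4}{\log n}.$$
\end{theorem}

\begin{proof}
The lower bounds follow from Examples \ref{tree} and \ref{maxlinear}. For the upper bounds put $L=\lceil\log_2\log n\rceil$.

\emph{Shock models.} At least $n/4$ components are of the same one of the four kinds. Keep only these. After changing, if necessary, the signs of all shocks, of all components, or of both, the model is of max type. This does not alter $\mu_\infty$, and $\log(n/4)\ge\frac12\log n$.

Let $I\subset(0,t]$ and $J\subset(t,\infty)$. If $\tau_j(t)\le\tau_k(t)$, then a point of $E_k(t)$ that lies in some $E_j(s)$ already lies in $E_j(t)$. Thus
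\begin{equation}\label{empty}
\tau_j(t)\le\tau_k(t)\quad\Longrightarrow\quad E_j(J)\cap E_k(I)=\emptyset.
\end{equation}
The same holds with $j$ and $k$ interchanged. So whenever $I$ lies to the left of $J$, one of the two terms of $\beta_{jk}(I,J)$ vanishes, and
\begin{equation}\label{nocancel}
|\beta_{jk}(I,J)|=\nu(E_j(I)\cap E_k(J))+\nu(E_j(J)\cap E_k(I)).
\end{equation}
The right-hand side is a nonnegative additive function of the rectangle.

Bisect $(0,L]$ repeatedly, for $L$ generations. For each interval that is bisected take the rectangle $I\times J$ formed by its left and right halves. There are $2^L-1$ rectangles, and $\sum\sqrt{|I||J|}=L^2/2$. By Lemma \ref{rectangles}, some pair $j\ne k$ has $|\beta_{jk}|\le\eta$ on all of them, where $\eta=KL^3/\log n$.

Let $t$ be a division point and $t<s\le L$. If $0<u\le t<v\le s$, the smallest bisected interval containing $u$ and $v$ has $u$ in its left half and $v$ in its right half, and it contains $t$ in its interior. At most $L$ bisected intervals contain $t$ in their interior. Hence $(0,t]\times(t,s]$ is covered by at most $L$ of our rectangles, and (\ref{nocancel}) gives
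$$|\Gamma_{jk}(t,s)|=|\beta_{jk}((0,t],(t,s])|\le L\eta.$$
By the Lipschitz property and antisymmetry, $|\Gamma_{jk}|\le L\eta+L2^{-L}$ on $[0,L]^2$. Outside this square the right-hand side of (\ref{transfer}) is at most $e^{-L}$. Therefore $\mu_\infty(C_{jk})\le KL^4/\log n$.

\emph{Extreme-value copulas.} Here $\Gamma_{jk}$ is homogeneous of degree one. Put
$$D(\theta)=\Gamma_{jk}(e^\theta,e^{-\theta})=\E\min\{e^\theta W_j,e^{-\theta}W_k\}-\E\min\{e^{-\theta}W_j,e^\theta W_k\}.$$
Both expectations lie in $[0,e^{-|\theta|}]$. Each minimum has, almost everywhere, a derivative whose modulus equals the minimum itself. Hence $D$ is odd and $2$-Lipschitz, and $|D(\theta)|\le e^{-|\theta|}$.

We use two kinds of rectangles. For $\theta=1,\dots,L$ take $I=(0,e^\theta]$ and $J=(0,e^{-\theta}]$. Then $\sqrt{|I||J|}=1$ and $\beta_{jk}(I,J)=D(\theta)$. For $h=2^{-1},\dots,2^{-L}$ and each odd multiple $\theta$ of $h$ in $(0,L)$ take
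$$I=(e^{\theta-h},e^{\theta+h}],\qquad J=(e^{-\theta-h},e^{-\theta+h}].$$
Then $\sqrt{|I||J|}=2\sinh h\le3h$, and by homogeneity
\begin{equation}\label{recursion}
\beta_{jk}(I,J)=2\cosh(h)\,D(\theta)-D(\theta+h)-D(\theta-h).
\end{equation}
There are $L2^L$ rectangles, and $\sum\sqrt{|I||J|}\le3L^2$. So again some pair has $|\beta_{jk}|\le\eta=KL^3/\log n$ on all of them.

For this pair $|D|\le\eta$ at $0,1,\dots,L$. By (\ref{recursion}), each halving of the grid raises the maximum of $|D|$ on the grid by at most $\eta/2$. The Lipschitz bound and the decay of $D$ now give $|D|\le(L+1)\eta+2^{-L}$ everywhere. Finally, $\Gamma_{jk}(s,t)=\sqrt{st}\,D(\frac12\log\frac st)$ and $\sqrt{st}\,e^{-\max\{s,t\}}\le1$. So (\ref{transfer}) yields $\mu_\infty(C_{jk})\le KL^4/\log n$.
\end{proof}

\section{Arbitrary copulas}

For an arbitrary copula we have to control all dyadic rectangles at once. The proof of the following lemma is in the Appendix.

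\begin{lemma}\label{gauss}
Let $L\ge1$ be an integer and $m=2^L$. If $\log n\ge15\,m^{3/2}(L+1)^2$, then every $n$-copula has a margin $C_{jk}$, $j\ne k$, with $\mu_\infty(C_{jk})\le2(L+1)^{3/2}/m$.
\end{lemma}

The next example shows that the order $1/\log n$ does not persist for $\mu_\infty$.

\begin{example}\label{perm}
Let $Q$ be uniform on $\{1,\dots,m\}$, and let $\Theta$ be independent of $Q$ and uniform on $(0,1)$. For a permutation $\sigma$ put $U_\sigma=(\sigma(Q)-\Theta)/m$. On the grid of mesh $1/m$, the copula of $(U_\sigma,U_\tau)$ takes values in $\frac1m\mathbb Z$. It is symmetric on this grid only if $(\tau\sigma^{-1})^2$ is the identity. In all other cases $\mu_\infty\ge1/m$.

A permutation whose square is the identity is determined by the set of points that it increases and by their images. So there are at most $2^mm^{m/2}$ such permutations. A greedy choice therefore gives at least
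$$\frac{m!}{2^mm^{m/2}}\ge\Big(\frac{\sqrt m}{2e}\Big)^m$$
variables $U_\sigma$ such that every pair has $\mu_\infty\ge1/m$.
\end{example}

\begin{theorem}\label{general}
For $n\ge16$,
$$c\,\frac{\log\log n}{\log n}\le\umu(\mC_n)\le K\,\frac{(\log\log n)^3}{(\log n)^{2/3}}.$$
\end{theorem}

\begin{proof}
It suffices to consider large $n$. The least $m$ with $(\sqrt m/(2e))^m\ge n$ is asymptotic to $2\log n/\log\log n$, so Example \ref{perm} gives the lower bound. For the upper bound take the largest $L$ allowed in Lemma \ref{gauss}. Then $L\le K\log\log n$ and $2^{-L}\le K(L+2)^{4/3}(\log n)^{-2/3}$. Since $\frac32+\frac43<3$, the claim follows.
\end{proof}

\section{Stochastic interpretation of the extremal models}

Consider a model of max type, and let $x=e^{-s}<y=e^{-t}$. Then $\tau_j(t)$ is a $y$-quantile of $X_j$. If $\tau_j(t)\le\tau_k(t)$, relation (\ref{empty}) gives $\Gamma_{jk}(t,s)=\nu(E_j(t)\cap E_k((t,s]))$. So by (\ref{transfer}),
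\begin{equation}\label{window}
|\Delta_{jk}(x,y)|\le x\sum_{a:\ j,k\in S_a}\nu_a\big((\tau_j(t),\tau_k(t)]\big).
\end{equation}
Thus a pair can be asymmetric at $(x,y)$ only if a shock common to both components can occur between their $y$-quantiles. This forces a highly asymmetric system to have many common shocks.

\begin{proposition}\label{few}
Suppose that in a model of max type with $n\ge2$ components at most $r$ shocks hit more than one component. Then for each $0<x<y<1$ some pair satisfies $|\Delta_{jk}(x,y)|\le r/(n-1)$.
\end{proposition}

\begin{proof}
Number the components so that $\tau_1(t)\le\dots\le\tau_n(t)$, and add (\ref{window}) over the $n-1$ consecutive pairs. Their time intervals are disjoint. If $j$ is the least element of $S_a$, shock $a$ contributes in total at most $x\,\nu_a((\tau_j(t),\infty))\le xt\le te^{-t}\le1$.
\end{proof}

With one systemic shock, the least asymmetry at a fixed point is therefore at most $1/(n-1)$. To reach the order $1/\log n$, a model of max type needs a number of common shocks of order at least $n/\log n$.

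Example \ref{tree} uses $n-1$ common shocks, arranged as a hierarchy. One may think of an economy divided into two sectors, each sector into two subsectors, and so on. The shock of a sector has a period of activity after the $y$-quantiles of its first half and before those of its second half. It makes all pairs across this division asymmetric at once. Each component belongs to $\log_2n$ sectors and divides its exposure equally among them, which produces the factor $1/\log n$. By Theorem \ref{main}, no form of dependence improves on this order at the point $(x,y)$.

\section{Conclusion}

Bounds for a single copula do not tell how much asymmetry a large system can carry. At a fixed point, the least pairwise asymmetry among $n$ variables is at most of order $1/\log n$, and hierarchical Marshall models attain this order. For shock models and extreme-value copulas the same holds for $\mu_\infty$, up to a power of $\log\log n$. These bounds are necessary conditions for bivariate models fitted pair by pair to be compatible with one joint law of the given class.

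Three questions remain open. We do not know the value of the limit in Theorem \ref{main}. We do not know whether the factor $(\log\log n)^4$ in Theorem \ref{uniform} can be removed. Finally, we expect that $\umu(\mC_n)=(\log n)^{-1+o(1)}$, but we have proved the upper bound only with the exponent $\frac23$.

\section*{Appendix: Proofs of technical lemmas}

Lemmas \ref{several} and \ref{gauss} share one idea. Lemma \ref{schur} provides weights on the pairs $(j,k)$ under which the distribution of the asymmetry has a nonnegative Fourier transform on a large set. After smoothing, such a distribution is largest, or nearly largest, at the origin, and this yields tail bounds. Banaszczyk \cite{Ba} argues in this way for Gaussian measures on lattices.

\begin{proof}[Proof of Lemma \ref{several}]
We may assume $\rho>0$. Let $R^q+\ii A^q$ be the Gram matrix of $z^q_1,\dots,z^q_n$. Put
$$p=1+\lceil\log_{64}r\rceil,\quad t=\frac{\log(n/3)}\rho,\quad\theta=\frac t{2p},\quad\psi(a)=\Big(\frac{\sin\theta a}{\theta a}\Big)^{2p}.$$
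Let $s_1,\dots,s_r$ be independent, each a sum of $2p$ independent variables uniform on $[-\theta,\theta]$. Then $|s_q|\le t$ and $\E e^{\ii s_qa}=\psi(a)$. By Lemma \ref{schur},
$$F(s)=\sum_{j,k}\exp\sum_q\big(tR^q_{jk}+\ii s_qA^q_{jk}\big)\ge n^2.$$
Give the pair $(j,k)$ the nonnegative weight $w_{jk}=\prod_qe^{tR^q_{jk}}\psi(A^q_{jk})$. The total weight is $Z=\E F(s)\ge n^2$.

Fix $q$ and a real number $b$. Replace the factor $\psi(A^q_{jk})$ by $\psi(A^q_{jk}-b)$ in every weight. The new weights are nonnegative. Their sum is $\E[e^{-\ii bs_q}F(s)]$, which is at most $Z$ because $F\ge0$.

Take $b=l/\theta$ with an integer $l\ge1$. If $l\le\theta a<l+1$, then $\psi(a)\le l^{-2p}$ and $\psi(a-b)\ge2^{-2p}$. So the pairs with $l\le\theta A^q_{jk}<l+1$ have total original weight at most $(2/l)^{2p}Z$. The same holds for $-A^q$. Consequently the pairs with $\max_q|A^q_{jk}|\ge17/\theta$ have total weight at most
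$$2rZ\sum_{l\ge17}\Big(\frac2l\Big)^{2p}\le2rZ\cdot64^{1-p}\sum_{l\ge17}\frac4{l^2}\le\frac Z2.$$
The remaining pairs have total weight at least $n^2/2$. The diagonal pairs have total weight at most $ne^{t\rho}=n^2/3$. Hence some $j\ne k$ satisfy
$$\max_q|A^q_{jk}|<\frac{17}\theta=\frac{34\,p\rho}{\log(n/3)},$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{arcs}]
If $a=0$ or $b=0$, both sides vanish. Otherwise write $A$, up to finitely many points, as the union of arcs $(\alpha_q,\beta_q)$ with
$\alpha_1<\beta_1<\dots<\alpha_r<\beta_r<\alpha_{r+1}=\alpha_1+1$.
Outside the closure of $A$ put
$$\Phi(v)=\int_A\pi\cot\pi(v-u)\,du=\log\prod_{q=1}^r\frac{\sin\pi(v-\alpha_q)}{\sin\pi(v-\beta_q)}.$$
On each gap $(\beta_q,\alpha_{q+1})$ this function decreases from $+\infty$ to $-\infty$. So for $\lambda>0$ the gap contains exactly one point $v_q$ with $\Phi(v_q)=\log\lambda$. The $r$ distinct numbers $e^{2\pi\ii v_q}$ are roots of the polynomial
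$$\prod_q\big(\zeta e^{-\pi\ii\alpha_q}-e^{\pi\ii\alpha_q}\big)-\lambda\prod_q\big(\zeta e^{-\pi\ii\beta_q}-e^{\pi\ii\beta_q}\big)$$
in $\zeta$. It has degree $r$, because $0<a<1$. The formula for the product of the roots gives
$$\exp\Big(2\pi\ii\sum_q(v_q-\beta_q)\Big)=\frac{e^{-\pi\ii a}-\lambda}{e^{\pi\ii a}-\lambda}.$$
The number $\sum_q(v_q-\beta_q)$ lies in $(0,1)$ and is the measure of the set of $v\notin A$ with $\Phi(v)>\log\lambda$. Thus the distribution of $\Phi$ outside $A$ depends only on $a$.

For a given length $b$, the integral $\int_B\Phi$ is largest when $B$ is a superlevel set of $\Phi$. This largest value depends only on $a$ and $b$. We may therefore compute it with $A=(0,a)$ and $B=(a,a+b)$, where it equals
$$\int_a^{a+b}\log\frac{\sin\pi v}{\sin\pi(v-a)}\,dv=\ell(a)+\ell(b)-\ell(a+b).$$

For concavity let $c_1,c_2,c_3$ be the cotangents of $\pi a$, $\pi b$ and $\pi(1-a-b)$. Inside the triangle the Hessian is
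$$-\pi\begin{pmatrix}c_1+c_3&c_3\\ c_3&c_2+c_3\end{pmatrix}.$$
The three angles sum to $\pi$, so $c_1+c_3>0$ and $c_1c_2+c_2c_3+c_3c_1=1$. Hence the Hessian is negative definite. Concavity extends to the boundary by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gauss}]
For real matrices let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the Frobenius inner product and norm, and let $\|\cdot\|$ be the operator norm. Put
$$h=2m(L+1)^2,\qquad t=8m\sqrt h.$$
There are $N=2m-1$ half-open dyadic intervals $I\subset(0,1]$ of length at least $1/m$. Let $f_j\in\mathbb R^N$ be the random vector with coordinates $\one_I(U_j)$. It takes $m$ possible values, and $|f_j|^2=L+1$. Define
$$B_{jk}=\E\big(f_jf_k^\top-f_kf_j^\top\big),\qquad w_{jk}=\exp\big(t\,\E f_j^\top f_k\big)\ge1.$$
Let $p$ be the probability on $\{1,\dots,n\}^2$ proportional to $w$. It gives the diagonal mass at most $e^{t(L+1)}/n$.

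\emph{Step 1: positivity.} For a real $N\times N$ matrix $S$ put
$$\varphi(S)=\sum_{j,k}p_{jk}e^{\ii\langle S,B_{jk}\rangle}.$$
Since $p$ is symmetric and $B_{kj}=-B_{jk}$, this number is real and lies in $[-1,1]$. If $\|S\|\le t/2$, then $Q=t\,\mathrm{Id}+\ii(S-S^\top)$ is positive semidefinite. So is the $n\times n$ matrix with entries
$$\E f_j^\top Qf_k=t\,\E f_j^\top f_k+\ii\langle S,B_{jk}\rangle.$$
In this case $\varphi(S)\ge0$ by Lemma \ref{schur}.

Now let $S$ have independent centred normal entries of variance $m^2$. An $N\times N$ matrix $G$ of independent standard normal variables satisfies $P[\|G\|>2\sqrt N+u]\le e^{-u^2/2}$ for $u>0$; see \cite[Theorem II.13]{DS}. Since $N\le h$, the choice $u=2\sqrt h$ gives $P[\|S\|>t/2]\le e^{-2h}$.

For a real matrix $Y$ define
$$Z(Y)=\sum_{j,k}p_{jk}e^{-m^2|B_{jk}-Y|^2/2}=\E\big[\varphi(S)e^{-\ii\langle S,Y\rangle}\big].$$
It follows that
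\begin{equation}\label{shift}
Z(Y)\le\E|\varphi(S)|\le Z(0)+2e^{-2h}\qquad\text{for all }Y.
\end{equation}

\emph{Step 2: the error term is small compared with $Z(0)$.} We use Maurey's sampling argument \cite{Pi}. The random matrix $f_jf_k^\top-f_kf_j^\top$ takes its values in a fixed set of at most $m^2$ matrices, each of squared norm at most $2(L+1)^2$. Let $\mathcal Y$ be the set of all averages of $m$ matrices from this set, with repetitions allowed. It has at most $m^{2m}\le e^{h/2}$ elements.

The average of $m$ independent copies of $f_jf_k^\top-f_kf_j^\top$ has mean squared distance at most $2(L+1)^2/m$ from $B_{jk}$. So for each pair there is a $Y\in\mathcal Y$ with $m^2|B_{jk}-Y|^2/2\le h/2$. Hence $\sum_{Y\in\mathcal Y}Z(Y)\ge e^{-h/2}$, and $Z(Y)\ge e^{-h}$ for some $Y$. Since $2e^{-2h}\le\frac12e^{-h}$, inequality (\ref{shift}) gives
\begin{equation}\label{twice}
Z(0)\ge\tfrac12e^{-h},\qquad Z(Y)\le2Z(0)\quad\text{for all }Y.
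\end{equation}

\emph{Step 3: choice of the pair.} Draw $(j,k)$ from the probability
$$p'_{jk}=p_{jk}e^{-m^2|B_{jk}|^2/2}/Z(0).$$
Expanding the square in $Z(Y)$ and using (\ref{twice}), we get
$$\sum_{j,k}p'_{jk}e^{m^2\langle Y,B_{jk}\rangle}\le2e^{m^2|Y|^2/2}.$$
Apply this to multiples of $Y$ and use Markov's inequality. For $a>0$ and $Y\ne0$ this gives
$$p'\big[\langle Y,B_{jk}\rangle>a\big]\le2\exp\Big(-\frac{m^2a^2}{2|Y|^2}\Big).$$

Let $x,y\in(0,1)$ be multiples of $1/m$. Each of $(0,x]$ and $(0,y]$ is a disjoint union of at most $L$ of our dyadic intervals. So $\Delta_{jk}(x,y)=\langle Y,B_{jk}\rangle$ for a $0$--$1$ matrix $Y$ that depends only on $(x,y)$ and satisfies $|Y|\le L$. Take $a=2L\sqrt{L+1}/m$, and recall that $\Delta_{jk}(y,x)=-\Delta_{jk}(x,y)$. The probability that $|\Delta_{jk}|>a$ at some grid point is then at most $2m^2e^{-2(L+1)}<\frac12$.

By (\ref{twice}), the probability that $j=k$ is at most $2e^{h+t(L+1)}/n$. This is also less than $\frac12$, because
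$$h+t(L+1)\le14\,m^{3/2}(L+1)^2\le\log n-8.$$
Hence some pair $j\ne k$ has $|\Delta_{jk}|\le a$ on the whole grid. By the Lipschitz property,
$\mu_\infty(C_{jk})\le a+1/m\le2(L+1)^{3/2}/m$.
\end{proof}

\end{document}
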